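\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\BQP}{P_{\textup{BQP}}}
\newcommand{\LOP}{P_{\textup{LO}}}

\begin{document}
\title{Boolean quadric faces of linear ordering polytopes\\ need linearly many extra elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the Boolean quadric polytope $\BQP(n)$ be affinely equivalent to a face of the linear ordering polytope $\LOP(m)$. Maksimenko showed that $m=2n$ is possible, and dimensions force $m\ge n+1$. We prove that $m\ge(1+10^{-6})n$ for all sufficiently large $n$. In contrast, $\BQP(n)$ is a projection of a face of $\LOP(m)$ already for some $m=n+O(\sqrt n)$.
\end{abstract}

\section{Introduction}

The Boolean quadric polytope $\BQP(n)$ describes quadratic optimization in $n$ binary variables~\cite{Padberg,Deza}. It occurs as a face of the polytopes of many hard problems~\cite{Maksimenko16}, and these polytopes inherit lower bounds from it, such as the exponential bound on extension complexity~\cite{Kaibel}.

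The linear ordering polytope $\LOP(m)$ describes optimization over the rankings of $m$ elements. Its edges were characterized by Young~\cite{Young}. Many classes of its facets are known; see, for example, \cite{GJR} and the references in~\cite{Davis}.

Maksimenko~\cite{Maksimenko17} connected the two families by finding a face of $\LOP(2n)$ affinely equivalent to $\BQP(n)$. Davis-Stober et al.~\cite{Davis} used this face to obtain lower bounds for several other order polytopes. The construction spends two elements on each variable. The only lower bound we know of in the literature is the comparison of dimensions, $m\ge n+1$. It leaves open whether asymptotically one element per variable would do.

We show below that it would not: the factor $2$ in Maksimenko's theorem cannot be replaced by $1+o(1)$. No restriction is placed on the face or on the affine equivalence. We also show that the factor $1+o(1)$ is attained once affine equivalence is relaxed to projection.

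\section{Main part}

We write $[n]=\{1,\dots,n\}$. A polytope $Q$ is a \emph{projection} of a polytope $P$ if some affine map sends $P$ onto $Q$. The two are \emph{affinely equivalent} if this map can be chosen injective on all of $P$.

The polytope $\BQP(n)$ is the convex hull of the vectors $(x_ix_j)_{1\le i\le j\le n}$, where $\bm x\in\{0,1\}^n$. Any two of its vertices form an edge~\cite{Padberg}.

For a linear order $\prec$ on $[m]$ and $a\ne b$, put $y_{ab}=1$ if $a\prec b$ and $y_{ab}=0$ otherwise. Thus $y_{ba}=1-y_{ab}$. If $a\prec b$, we say that $a$ lies to the left of $b$. The polytope $\LOP(m)$ is the convex hull of the vectors $(y_{ab})_{a<b}$. We identify its vertices with linear orders and its faces with sets of linear orders.

The two polytopes have dimensions $\binom{n+1}2$ and $\binom m2$. So if $\BQP(n)$ is a projection of a face of $\LOP(m)$, then
\begin{equation}\label{eq:dim}
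m\ge n+1.
\end{equation}
For projections this bound is asymptotically exact.

\begin{theorem}\label{thm:proj}
For every $n\in\N$ there is $m\le n+6\lceil\sqrt n\,\rceil+2$ such that $\BQP(n)$ is a projection of a face of $\LOP(m)$.
\end{theorem}
\begin{proof}
Put $r=\lceil\sqrt n\,\rceil$ and $s=\lceil n/r\rceil\le r$. Take $4r+3$ elements, called markers, and pass to the face on which their order is fixed. The markers cut the order into $4r+4$ regions, which we name from left to right
\[
A_0,\dots,A_r,\quad B_r,\dots,B_0,\quad C_0,\dots,C_r,\quad D_r,\dots,D_0 .
\]
For any other element $h$ and any region $R$, the indicator $[h\in R]$ is a nonnegative affine function on this face. For example, it equals $y_{ch}-y_{c'h}$ if $R$ lies between markers $c\prec c'$.

The other elements are $h_{\tau,i}$, where $0\le\tau\le r$ and $i\in[s]$. Setting indicators to zero, we pass to the face on which each $h_{\tau,i}$ lies in $A_\tau\cup B_\tau\cup C_\tau\cup D_\tau$. For $h=h_{\tau,i}$ put
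\[
u(h)=[h\in A_\tau]+[h\in B_\tau],\qquad v(h)=[h\in B_\tau]+[h\in C_\tau].
\]
The four regions give the four values of $(u(h),v(h))\in\{0,1\}^2$. If $h'=h_{\tau',j}$ with $\tau'>\tau$, then at every vertex
\[
y_{hh'}=[h\in A_\tau]+v(h)\bigl(1-u(h')\bigr).
\]
Hence $v(h)u(h')$ agrees on the vertices with an affine function. The same is then true of $(v(h)-u(h'))^2=v(h)+u(h')-2v(h)u(h')$, which is nonnegative. Therefore the vertices satisfying
\[
v(h_{\tau-1,i})=u(h_{\tau,i}),\qquad \tau\in[r],\ i\in[s],
\]
form a face. Denote the common value of the two sides by $x_{\tau,i}$. Every $\bm x\in\{0,1\}^{rs}$ occurs, and for $\tau\le\tau'$ the product $x_{\tau,i}x_{\tau',j}=v(h_{\tau-1,i})u(h_{\tau',j})$ is given by an affine function. So this face projects onto $\BQP(rs)$, and hence onto $\BQP(n)$. Since $rs\le n+r-1$, we have used $(r+1)s+4r+3\le n+6r+2$ elements.
\end{proof}

The stable set polytope of a graph on $[n]$ is a projection of the face of $\BQP(n)$ on which $x_ix_j=0$ for all edges $\{i,j\}$. Thus Theorem~\ref{thm:proj} also lowers the number $2n$ in \cite[Lemma~1]{Maksimenko17} to $n+O(\sqrt n)$.

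Our main result is that affine equivalence costs more.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large. If $\BQP(n)$ is affinely equivalent to a face of $\LOP(m)$, then $m\ge(1+10^{-6})\,n$.
\end{theorem}

Together with \eqref{eq:dim}, this gives an absolute constant $\varepsilon>0$ such that $m\ge(1+\varepsilon)n$ for all $n$. We have not optimized the constant, and we do not determine the best possible factor. By Theorem~\ref{thm:proj}, the bound cannot be obtained by comparing a parameter that is monotone under both faces and projections, such as the dimension, the number of vertices or the extension complexity.

\section{Proof of Theorem \ref{thm:main}}

Call a face $F$ of $\LOP(m)$ \emph{quadric, with $n$ variables}, if it is affinely equivalent to $\BQP(n)$. Its vertices are distinct orders $L_{\bm x}$, $\bm x\in\{0,1\}^n$. We regard each $y_{ab}$ as a function of $\bm x$, written as a multilinear polynomial. Affine equivalence has two consequences.
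\begin{enumerate}
\item[(F1)] Each $y_{ab}$ has degree at most $2$. Together with $1$, these polynomials span all multilinear polynomials of degree at most $2$.
\item[(F2)] Any two orders of $F$ form an edge of $\LOP(m)$.
\end{enumerate}
Fixing the values of some variables gives a quadric face with fewer variables. We may also replace any variable $x_i$ by $1-x_i$.

A quadric face is \emph{normal} if there are an element $z$ and, for each variable $x_i$, an element $a_i$ such that
\[
y_{a_iz}=x_i .
\]
The elements other than the $a_i$, including $z$, are called \emph{extra}.

\begin{lemma}\label{lem:normal}
Let $m\le2n$. If $\LOP(m)$ has a quadric face with $n$ variables, then it has a normal quadric face with at most $16(m-n)+o(n)$ extra elements.
\end{lemma}

\begin{lemma}\label{lem:extra}
If $\LOP(m)$ has a normal quadric face with $\kappa$ extra elements, then $m\le25000\,\kappa$.
\end{lemma}

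For $m\le 2n$ the two lemmas give $n\le 4\cdot10^5(m-n)+o(n)$, and Theorem~\ref{thm:main} follows. They are proved in Sections~\ref{sec:normal} and~\ref{sec:extra}. Both proofs use the next three lemmas.

A \emph{literal} is a function $x_i$ or $1-x_i$. The \emph{support} of a function is the set of variables on which it depends. Means are taken over the uniform distribution on the cube.

\begin{lemma}\label{lem:bool}
Let $f\colon\{0,1\}^n\to\{0,1\}$ have degree at most $2$.
\begin{enumerate}
\item[(a)] If $f$ is affine, it is a constant or a literal.
\item[(b)] The mean of $f$ is a multiple of $1/4$.
\item[(c)] Flipping a variable of the support changes $f$ at half of the points or more. The support has at most $4$ variables.
\end{enumerate}
\end{lemma}
\begin{proof}
An affine function that depends on two variables takes at least three values, which gives (a). The coefficients of $f$ are integers, which gives (b). For $x_i$ in the support, $f|_{x_i=1}-f|_{x_i=0}$ is a nonzero affine function, so it vanishes on at most half of the points. Thus $x_i$ has influence at least $1/2$. The sum of the influences of a Boolean function is at most its degree~\cite{Nisan}, and (c) follows.
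\end{proof}

An \emph{interval} of a linear order is a set of consecutive elements.

\begin{lemma}\label{lem:exchange}
Let $S$ be an interval in two orders $L,L'$ of a quadric face. Then $L$ and $L'$ agree on $S$, or they agree on all pairs not contained in $S$.
\end{lemma}
\begin{proof}
Exchange the restrictions of $L$ and $L'$ to $S$. This gives two linear orders whose vectors have the same sum as those of $L$ and $L'$. By (F2), each new order is $L$ or $L'$.
\end{proof}

\begin{lemma}\label{lem:literal}
On a quadric face, let $u=y_{az}$ be a literal of $x_i$, and let $v=y_{bz}$ not depend on $x_i$. Then
\begin{equation}\label{eq:literal}
y_{ab}=u\ell+(1-\ell)(1-v),
\end{equation}
where $\ell$ is a constant or a literal of a variable other than $x_i$.
\end{lemma}
\begin{proof}
Let $\psi_0,\psi_1$ be the restrictions of $y_{ab}$ to $u=0$ and $u=1$. Transitivity gives $\psi_0\le1-v\le\psi_1$. So the affine function $\ell=\psi_1-\psi_0$ takes values in $\{0,1\}$. Where $\ell=0$ we have $\psi_0=1-v$, and where $\ell=1$ we have $\psi_0=0$. Finally, $y_{ab}=\psi_0+u\ell$.
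\end{proof}

\section{Proof of Lemma \ref{lem:normal}}\label{sec:normal}

Put $\Delta=m-n$. We first find an element $z$ whose predecessors often determine $\bm x$. Then we show that, when $\Delta$ is small, most variables appear among the functions $y_{az}$ as literals.

\paragraph{Choice of $z$.}
Let $L=(b_1\prec\dots\prec b_m)$ be an order of the given face $F$. Put $S_r=\{b_1,\dots,b_r\}$, and let $F_r$ consist of the orders of $F$ whose first $r$ elements form the set $S_r$. By Lemma~\ref{lem:exchange}, any two orders of $F_r$ agree on $S_r$ or on its complement. If two of them differ on $S_r$, then any third differs on $S_r$ from one of the two, so all orders of $F_r$ agree on the complement.

The orders of $F_0$ agree on $S_0=\varnothing$, and those of $F_m=F$ do not agree on $S_m$. Hence for some $r$ the orders of $F_r$ agree on $S_r$, while those of $F_{r+1}$ agree on the complement of $S_{r+1}$. Then $L$ is the only order of $F$ in which $b_{r+1}$ has the set of predecessors $S_r$.

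By the pigeonhole principle, there are an element $z$ and a set $\Omega\subseteq\{0,1\}^n$ of density at least $1/m$ on which the map
\[
\bm x\mapsto(u_a(\bm x))_{a\ne z},\qquad u_a=y_{az},
\]
is injective. By Lemma~\ref{lem:bool}(c), at most $8\sqrt n$ variables lie in the supports of more than $\sqrt n$ functions $u_a$. Fix these variables so that $\Omega$ has density at least $1/m$ in the resulting subcube, and restrict everything to that subcube. There remain $n_0=n-o(n)$ variables, each in at most $\sqrt n$ of the supports.

Let $n'$ be the number of variables $x_i$ such that some $u_a$ is a literal of $x_i$. Call the other $\nu=n_0-n'$ variables \emph{spare}. Fixing the spare variables, and complementing others where necessary, gives a normal face with $m-n'=\Delta+\nu+o(n)$ extra elements. So it suffices to prove
\begin{equation}\label{eq:goal}
\nu\le15\Delta+o(n).
\end{equation}

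Let $Q$ be the set of those $a$ for which $u_a$ has mean $1/2$ and degree exactly $2$. Let $Z$ be the set of those $a$ for which the mean of $u_a$ is not $1/2$. All other $u_a$ are literals. With $q=|Q|$ and $s=|Z|$, we have
\begin{equation}\label{eq:count}
q+s\le m-n'=\nu+\Delta+o(n).
\end{equation}

\paragraph{Counting points.}
Let $R(\bm x)$ be the number of $a\in Z$ for which $u_a(\bm x)$ is the less frequent value of $u_a$. By Lemma~\ref{lem:bool}(b), the mean of $R$ is at most $s/4$. Flipping $x_i$ changes $R$ by at most the number $d_i$ of supports containing $x_i$, and $\sum d_i^2\le4m\sqrt n\le 8n^{3/2}$.

The bounded differences inequality~\cite{McDiarmid} says that $R$ exceeds its mean by $\lambda$ or more with probability at most $\exp(-2\lambda^2/\sum d_i^2)$. For $\lambda=n^{4/5}$ and large $n$ this is below $1/(2m)$. So at least $2^{n_0}/(2m)$ points of $\Omega$ satisfy $R\le J$, where $J=s/4+n^{4/5}$. Their images are distinct, whence
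\[
\frac{2^{n_0}}{2m}\le2^{n'+q}\sum_{j\le J}\binom sj\le2^{n'+q}\,3^J(4/3)^s .
\]
Since $3^{1/4}\cdot4/3<2^{5/6}$, we get $\nu\le q+5s/6+o(n)$. With \eqref{eq:count}, this gives $s\le6\Delta+o(n)$, and therefore
\begin{equation}\label{eq:qlarge}
q\ge\nu-5\Delta-o(n).
\end{equation}

\paragraph{Pairs in $Q$.}
Let $a,b\in Q$ be such that $u_a$ and $u_b$ have disjoint supports $X$ and $Y$. Call the pair $\{a,b\}$ \emph{mixed} if $y_{ab}$ is neither $u_a$ nor $1-u_b$. This condition is symmetric in $a$ and $b$. We show that the mixed pairs form a triangle-free graph.

By a \emph{section} we mean a function obtained from $y_{ab}$ by fixing all variables outside $X$. All sections have the same quadratic part. By transitivity, a section is at least $u_a$ if $u_b=0$, and at most $u_a$ if $u_b=1$. No literal is pointwise comparable with $u_a$ or with $1-u_a$, since comparable functions of equal mean coincide.

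Suppose that one section equals $u_a$. Then every section is $u_a+\ell$ with $\ell\le1-u_a$, or $u_a-\ell$ with $\ell\le u_a$, where $\ell$ is affine with values in $\{0,1\}$. This forces $\ell=0$, so $y_{ab}=u_a$. Suppose that one section is constant. Then all sections are affine, hence constant, and $y_{ab}=1-u_b$.

For a mixed pair neither case occurs. By Lemma~\ref{lem:bool}(b), each section then has mean $3/4$ if $u_b=0$ and mean $1/4$ if $u_b=1$. Consequently the function
\[
\rho_{ab}=y_{ab}-\tfrac12-\tfrac12(u_a-u_b)
\]
vanishes when averaged over the variables of $X$. By symmetry, it also vanishes when averaged over those of $Y$. Having degree at most $2$, it is a linear combination of the characters $(-1)^{x_i+x_j}$ with $x_i\in X$ and $x_j\in Y$. Moreover, $\rho_{ab}=0$ where $u_a\ne u_b$, and $\rho_{ab}=\pm1/2$ elsewhere. So its mean square is $1/8$.

If $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$ were all mixed, then $\rho_{ab},\rho_{bc},\rho_{ca}$ would be pairwise orthogonal, and their sum would have mean square $3/8$. But the sum is $y_{ab}+y_{bc}+y_{ca}-3/2=\pm1/2$. So there is no triangle, and by Mantel's theorem there are at most $q^2/4$ mixed pairs.

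\paragraph{Counting dimensions.}
A \emph{test monomial} is a product of two distinct spare variables that do not lie together in the support of any $u_a$. There are at least $\binom\nu2-6m$ test monomials. By (F1), at least as many coordinates $y_{ab}$, $a<b$, contain a test monomial.

The functions $y_{az}$ contain none. There are $O(n^{3/2})$ pairs $\{a,b\}$ for which the supports of $u_a$ and $u_b$ meet. Suppose that these supports are disjoint and $u_a$ is a literal. We check that \eqref{eq:literal} contains no test monomial. This is clear for the first summand, and for the second if $\ell$ depends only on the support of $u_b$. Otherwise the degree bound forces $u_b$ to be a constant or a literal, and again there is no test monomial.

The remaining pairs lie in $Q\cup Z$, and those in $Q$ contribute only if they are mixed. Hence
\[
\frac{\nu^2}2\le\frac{(q+s)^2-q^2}2+\frac{q^2}4+o(n^2).
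\]
By \eqref{eq:count}, this gives $q^2\le4\nu\Delta+2\Delta^2+o(n^2)$. If $\nu\ge15\Delta$, the right side is at most $\nu^2/3+o(n^2)$, while \eqref{eq:qlarge} gives $q^2\ge4\nu^2/9-o(n^2)$. In that case $\nu=o(n)$. This proves \eqref{eq:goal}.\qed

\section{Proof of Lemma \ref{lem:extra}}\label{sec:extra}

Let $C$ be the set of extra elements, so $|C|=\kappa$. The idea is that the elements $a_i$ often must not be consecutive, and keeping them apart requires many extra elements.

\paragraph{States, gaps and labels.}
For any set $D$ of elements,
\begin{equation}\label{eq:junta}
\text{the restriction of $L_{\bm x}$ to $D$ depends on at most $8|D|$ variables.}
\end{equation}
Indeed, by Lemma~\ref{lem:bool}(c), flipping any one of these variables changes the restriction at half of the points or more. Every change reverses a pair that is consecutive in the restriction, so at each point at most $4|D|$ flips change it. Double counting gives \eqref{eq:junta}.

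To \emph{park} an index $i$ means to fix $x_i=0$, so that $a_i$ stays to the right of $z$. Indices that are not parked, and their elements $a_i$, are \emph{active}. All other elements are \emph{passive}. All notions below refer to the current quadric face, whose variables are the active ones.

First park all indices on which the order of $C$ depends. There are now at most $9\kappa$ passive elements, and none of them ever changes its side of $z$. The order of $C$ is fixed, and it cuts the part to the left of $z$ into at most $\kappa$ \emph{gaps}. A \emph{state} is a set $T$ of active indices; it stands for the order with $x_i=1$ exactly for $i\in T$. In state $T$ the gaps contain exactly the elements $a_i$, $i\in T$, and the content of each gap is an interval.

Two orders that agree on all pairs $\{a_i,z\}$ are equal. So Lemma~\ref{lem:exchange} yields the following rule.
\begin{enumerate}
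\item[(I)] A set of active elements is ordered in the same way in all states in which it is an interval.
\end{enumerate}

Let $a_i$ be active and let $b$ be another element. An active index $l$ \emph{labels} the pair $\{a_i,b\}$ if $a_l\notin\{a_i,b\}$ and $y_{a_ib}$ depends on $x_l$. Pairs $\{a_i,z\}$ have no label. For $b\ne z$, formula \eqref{eq:literal} applies with $u=x_i$ and with $v$ a constant or another variable. It shows the following.
\begin{itemize}
\item A pair has at most one label.
\item As long as both elements lie on a given side of $z$, their order is constant if there is no label, and is given by a literal of $x_l$ if the label is $l$.
\item If the label is $l$, each quadratic monomial of $y_{a_ib}$ has the form $x_jx_l$ with $a_j\in\{a_i,b\}$.
\end{itemize}

The next lemma holds now and after any further parking.

\begin{lemma}\label{lem:neighbours}
Let there be $d$ passive elements. Then there is a set $E$ of at most $11d$ indices with the following property. If $i,j\notin E$ are active and $a_i,a_j$ are consecutive in some state, then $i$ labels a pair of active elements containing $a_j$, or $j$ labels a pair of active elements containing $a_i$.
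\end{lemma}
\begin{proof}
Let $c$ be passive. Call $i$ \emph{bad} for $c$ if, for some active $j=j(i)$, it labels $\{a_j,c\}$ but labels no pair of active elements containing $a_j$. Let $i\ne i'$ be bad for $c$, and put $j=j(i)$, $j'=j(i')$. Then $j\ne j'$, since a pair has at most one label.

Suppose that $i\ne j'$ and $i'\ne j$. Put $a_j$ and $a_{j'}$ on the same side of $z$ as $c$, and choose $x_i,x_{i'}$ so that $a_j\prec c\prec a_{j'}$. Flipping both variables gives $a_{j'}\prec c\prec a_j$. So $i$ or $i'$ labels $\{a_j,a_{j'}\}$, which is impossible. Thus $j(i)=i'$ or $j(i')=i$ for any two bad indices. Their number $r$ therefore satisfies $\binom r2\le r$, that is, $r\le3$.

Let $E$ consist of the indices that are bad for some passive element, and of those on which the order of the passive elements depends. By \eqref{eq:junta}, $|E|\le11d$.

Take $i,j$ as in the statement. The current face is the set of maximizers of a linear function $\sum_{a<b}w_{ab}y_{ab}$ over $\LOP(m)$. Suppose that $x_ix_j$ occurs in no coordinate except possibly that of the pair $\{a_i,a_j\}$. By (F1), it does occur there. The linear function is constant as a polynomial in $\bm x$, so this pair has weight zero. Transposing the consecutive elements $a_i,a_j$ then gives a second order of the face with the same $\bm x$, a contradiction.

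So $x_ix_j$ occurs in the coordinate of another pair. This pair has an active element, because $i\notin E$. Up to exchanging $i$ and $j$, it therefore contains $a_j$ and has label $i$. If its second element is active, we are done. Otherwise we use the fact that $i$ is not bad.
\end{proof}

Let $i$ be active and set $x_i=1$. The functions $y_{a_ic}$, for $c\in C$ to the left of $z$, are then constants or literals, and they are pairwise comparable. So all literals among them coincide, and there are two possibilities.
\begin{itemize}
\item In all states containing $i$, the element $a_i$ lies in the same gap.
\item There are an index $t(i)\ne i$ and gaps $g_0(i)\ne g_1(i)$ such that, in a state $T\ni i$, the element $a_i$ lies in $g_1(i)$ if $t(i)\in T$ and in $g_0(i)$ otherwise.
\end{itemize}
Let $H$ be the set of indices of the second kind, and put $\Lambda=t(H)$. In Steps~1 and~2 we bound $|\Lambda|$. In Step~3 we park $\Lambda$ and count what remains.

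\paragraph{Step 1: $t$ nearly permutes $\Lambda$.}
Take $E$ from Lemma~\ref{lem:neighbours}, so that $|E|\le99\kappa$, and put $B=H\setminus(\Lambda\cup E)$. We claim that $t(i)=t(j)$ whenever $i,j\in B$ and $g_0(i)=g_0(j)$.

Suppose that $t(i)\ne t(j)$. As $i,j\notin\Lambda$, the elements $a_i,a_j$ are consecutive in state $\{i,j\}$. By Lemma~\ref{lem:neighbours}, we may assume that $i$ labels a pair $\{a_j,a_l\}$ with $l$ active. Let $T$ be either of the states $\{j,l\}$ and $\{j,l,t(j)\}$. Adding $i$ to $T$ reverses $a_j$ and $a_l$, but moves no element from one gap to another, since $i\notin\Lambda$. So $a_j$ and $a_l$ share a gap, and by (I) the content of this gap must change. Hence $a_i$ and $a_j$ share a gap in state $T\cup\{i\}$, for both choices of $T$.

If $l=t(j)$, this is false, because $a_j$ lies in $g_1(j)$ and $a_i$ lies in $g_0(i)=g_0(j)$. If $l\ne t(j)$, it is false for one of the two choices, because adding $t(j)$ changes the gap of $a_j$ and not that of $a_i$. The claim follows.

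Thus $|t(B)|\le\kappa$. Since $H\subseteq B\cup E\cup\Lambda$, we get $|t(H\cap\Lambda)|\ge|\Lambda|-100\kappa$. So there is a set $H'\subseteq H\cap\Lambda$ on which $t$ is injective and for which
\begin{equation}\label{eq:defect}
|\Lambda\setminus H'|\le100\kappa .
\end{equation}

\paragraph{Step 2: $\Lambda$ is small.}
The \emph{type} of $i\in H'$ is the pair $(g_0(i),g_1(i))$. Call distinct $i,j\in H'$ \emph{linked} if $t(i)=j$ or $t(j)=i$. Each index is linked to at most two others.

Let $i,j$ be unlinked, so that $i,j,t(i),t(j)$ are distinct. The restriction $f$ of $y_{a_ia_j}$ to $x_i=x_j=1$ is a constant or a literal. Write $f_{\alpha\beta}$ for its further restriction to $x_{t(i)}=\alpha$, $x_{t(j)}=\beta$. We make three observations about such $i,j$.
\begin{enumerate}
\item[(a)] \emph{The gaps of $i$ and of $j$ are not four distinct gaps in alternating order.} Otherwise $f$ would have mean $1/4$ or $3/4$.
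\item[(b)] \emph{If $g_1(i)=g_1(j)$ and $g_0(i)\ne g_0(j)$, then the order of $a_i,a_j$ inside $g_1(i)$ is determined by the two types.} Indeed, $f_{11}=f_{10}+f_{01}-f_{00}$, and in the three cases on the right the elements lie in different gaps.
\item[(c)] \emph{If $i,j$ have the same type, then $a_i,a_j$ are never consecutive inside $g_1(i)$.} Here $f_{10}$ and $f_{01}$ are different constants. So $f$ is a literal of $x_{t(i)}$ or $x_{t(j)}$, and $f_{00},f_{11}$ are different constants too. The two elements are consecutive inside $g_0(i)$ in state $\{i,j\}$, and (I) applies.
\end{enumerate}

Split $H'$ into three classes without linked pairs. By (a), the pairs $\{g_0(i),g_1(i)\}$ from one class are the edges of an outerplanar graph on the gaps. Such a graph has at most $2\kappa$ edges. Each edge gives at most two types, so at most $12\kappa$ types occur in $H'$.

Consider the state $\Lambda$. In it every $a_i$, $i\in H'$, lies in $g_1(i)$. For a type with $r\ge5$ members, define its \emph{core} as the interval from its third member to its $(r-2)$th member, inclusive. A core contains no member of another type. Indeed, such an element would have at least three members of the given type on each side, and hence an unlinked one on each side, contrary to (b). In particular, the cores are pairwise disjoint.

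Suppose that six consecutive elements $a_{e_1},\dots,a_{e_6}$ of a core are all members of its type $(g_0,g_1)$. By (c), neighbours in this sequence are linked. As $t$ is an injective function on $H'$, all five links point the same way. After reversing the numbering if necessary, $t(e_{k+1})=e_k$ for $k\in[5]$. By injectivity, $t(e_1)\notin\{e_1,\dots,e_5\}$. So in state $\{e_1,e_2,e_4,e_5\}$ the gap $g_1$ contains only $a_{e_2}$ and $a_{e_5}$. These are unlinked, which contradicts~(c).

Hence a type whose core contains $\delta$ elements with indices in $\Lambda\setminus H'$ has at most $4+5(\delta+1)=9+5\delta$ members. A type without a core has at most $4$. Summing over the types and using \eqref{eq:defect}, we obtain
\[
|H'|\le9\cdot12\kappa+5\cdot100\kappa=608\kappa,\qquad|\Lambda|\le708\kappa .
\]

\paragraph{Step 3: the remaining elements.}
Park all indices of $\Lambda$. There are now at most $717\kappa$ passive elements, and each active element has only one possible gap. Apply Lemma~\ref{lem:neighbours} to this face, obtaining a new set $E$ with $|E|\le7887\kappa$.

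Call an active index \emph{busy} if it labels a pair of active elements, and \emph{idle} otherwise. If $a_i$ and $a_j$ have the same gap, they are consecutive in state $\{i,j\}$. So each gap has at most one idle index outside $E$, and there are at most $7888\kappa$ idle indices. We show that at least a third of the active indices are idle.

Consider the \emph{full} state, which consists of all active indices. If $a_i,a_j$ are consecutive in it, their pair has no label. Otherwise they would be consecutive in the opposite order in state $\{i,j\}$, contrary to (I).

Let $l$ be busy. Removing $l$ from the full state changes the order of the other elements in some gap. So it reverses two elements that were consecutive apart from $a_l$. Their pair has label $l$, and by the previous paragraph $a_l$ lay between them. Thus, in the full state, \emph{the element of a busy index has two neighbours in its gap, and that index labels the pair of these neighbours}.

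Suppose that three consecutive elements of a gap have busy indices. Renumber them as $a_2\prec a_3\prec a_4$, with outer neighbours $a_1$ and $a_5$. The pairs $\{a_1,a_3\}$, $\{a_2,a_4\}$, $\{a_3,a_5\}$ have labels $2,3,4$, respectively. When two of these five elements are in the gap, they are in decreasing order exactly if their pair has a label that is absent from the state.

In state $\{1,2,3,4,5\}$ the order is increasing, since the pairs $\{a_k,a_{k+1}\}$ have no labels. In state $\{1,3,5\}$ we have $a_5\prec a_3\prec a_1$. So $\{a_1,a_5\}$ has label $2$ or $4$. The two cases are mirror images, and we take the label to be $2$. In state $\{1,3,4,5\}$ we then have $a_4\prec a_5\prec a_1$, so $\{a_1,a_4\}$ has label $2$ as well. Now the gap reads
\[
a_1,a_4,a_2\quad\text{in state }\{1,2,4\},\qquad\qquad a_4,a_1\quad\text{in state }\{1,4\}.
\]
This contradicts (I).

So in the full state each nonempty gap begins with an idle index and has no three consecutive busy ones. At least a third of the active indices are therefore idle, and
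\[
m\le717\kappa+3\cdot7888\kappa<25000\,\kappa .
\]
This completes the proof of Lemma~\ref{lem:extra} and of Theorem~\ref{thm:main}.\qed

\section{Acknowledgments}

Several ideas used above come from earlier work. Reading a product of two bits from the order of two elements is the basis of Maksimenko's construction~\cite{Maksimenko17}. Lemma~\ref{lem:exchange} is an elementary necessary condition for adjacency; the full criterion is due to Young~\cite{Young}. The view of a linear order as a chain of initial sets is used in~\cite{Davis}. Lemma~\ref{lem:bool}(c) and the double counting in \eqref{eq:junta} follow Nisan and Szegedy~\cite{Nisan}.

\end{document}
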